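\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Deterministic Truthful and Envy-Free Division of All Items\\ Needs Subsidy $\Theta(\lceil m/n\rceil)$ for Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n\ge2$ agents have additive valuations over $m$ indivisible items, each worth at most $1$. It is known that all items can be allocated without envy while paying no agent more than $1$. Goko et al.\ asked how large this cap must be if the mechanism is also to be truthful. We prove that for deterministic mechanisms the answer is $\Theta(\lceil m/n\rceil)$, for all $n$ and $m$: a cap of $\lceil m/n\rceil$ suffices, and no cap below $\max\{1,m/(6n)\}$ does. The answer is exactly $\lceil m/n\rceil$ when $n\le3$, and for every $n$ among mechanisms that are continuous or non-bossy. In these cases we also determine what further money buys: for each integer cap $q$ between $\lceil m/n\rceil$ and $m$, the best possible guarantee is exactly a $q/m$ fraction of the optimal welfare. For non-wasteful deterministic mechanisms the optimal cap is exactly $m$, for every $n$. Finally, when $m\ge n\ln n$, the optimal expected subsidy per agent of a lottery over truthful, envy-free, complete and non-bossy mechanisms is $\Theta(\sqrt{(m/n)\ln n})$.
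\end{abstract}

\section{Introduction}
Consider an executor who must divide the contents of a house among several heirs. Everything has to go to someone, and only the heirs know what each object is worth to them. The executor can set aside some cash to compensate those who would otherwise prefer another heir's share. How much cash is enough?

The model of Halpern and Shah~\cite{HS} makes this question precise. There are $n$ agents and $m$ items, and each item is worth at most $1$ to each agent. An outcome is \emph{envy-free} if nobody prefers the bundle and subsidy of another agent to her own. When valuations are additive and publicly known, the answer is small: Brustle et al.~\cite{Brustle} showed that no agent needs to be paid more than $1$.

An executor who has to ask for the valuations faces a harder problem, since an heir may lie to obtain better items or more cash. Goko et al.~\cite{Goko} studied how much money a \emph{truthful} and envy-free mechanism needs. For matroidal valuations they proved that a subsidy of at most $1$ each is still enough, even with optimal welfare, provided that some items may be discarded. For additive valuations they showed that optimal welfare costs a subsidy of $m$. That lower bound is caused by the welfare requirement and does not use truthfulness. They therefore asked whether $m$ is still necessary for a truthful mechanism that only has to be \emph{complete}, that is, to allocate every item. They also asked what happens under other weak efficiency requirements, such as non-wastefulness.

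In this paper we answer both questions for additive valuations. Truthfulness alone raises the necessary subsidy from $1$ to the order of the number of items in an average bundle. Non-wastefulness raises it all the way to $m$.

\subsection{Our contributions}
The \emph{subsidy bound} of a mechanism is the supremum, over all inputs and agents, of the amount paid to one agent. Mechanisms are deterministic except in Section~\ref{sec:random}. Table~\ref{tab} summarizes the deterministic results.

Our main result, in Section~\ref{sec:complete}, is that every truthful, envy-free and complete mechanism for additive valuations has subsidy bound at least $m/(6n)$. This holds for every $n\ge2$, with no further assumption on the mechanism. A bound of $\lceil m/n\rceil$ is attained by cutting the items into $n$ nearly equal parts before hearing any report and then auctioning the parts. Thus no way of adapting the bundles to the reports saves more than a constant factor.

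The difficulty in the lower bound is that truthfulness constrains only the bundle of the agent who changes her report. With three or more agents, the other items can be rearranged after every such change. We deal with this by using a second agent as a \emph{guard}. She values a set $R$ more than the remaining agents do, and agrees with them elsewhere. If she receives nothing from $R$, envy-freeness prevents them from receiving anything from $R$, so all of $R$ goes to the first agent. We first grow a guarded set by arbitrarily small changes in the reports, until it is a whole bundle. We then raise its value to the maximum. A small set needs a large subsidy before the second stage, and a large set needs one after it.

In Section~\ref{sec:nw} the same method shows that non-wasteful mechanisms need subsidy bound exactly $m$. For truthful mechanisms, this very weak efficiency requirement is therefore as expensive as optimal welfare.

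In Section~\ref{sec:welfare} we find the exact trade-off between money and welfare. A complete mechanism that guarantees a $\rho$ fraction of the optimal welfare needs subsidy bound $\lceil m\max\{\rho,1/n\}\rceil$, and this is attained. We prove this lower bound for all mechanisms when $n\le3$. For $n\ge4$ we need the mechanism to be continuous or non-bossy. Without either condition we do not know the exact constant in the main result.

In Section~\ref{sec:random} we allow lotteries over deterministic mechanisms. For $m\ge n\ln n$, choosing the partition at random lowers the expected subsidy to $O(\sqrt{(m/n)\ln n})$. This is optimal among lotteries over non-bossy mechanisms, which for two agents is no restriction.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Requirement & Optimal subsidy bound & Condition for the lower bound\\
\midrule
Complete & $\Theta(\lceil m/n\rceil)$ & none\\
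Complete & $\lceil m/n\rceil$ & $n\le3$, continuous, or non-bossy\\
Complete, $\rho$-efficient & $\lceil m\max\{\rho,1/n\}\rceil$ & $n\le3$, continuous, or non-bossy\\
Non-wasteful & $m$ & none\\
\bottomrule
\end{tabular}
\caption{Deterministic truthful and envy-free mechanisms for additive valuations.}
\label{tab}
\end{table}

\subsection{Related work}
Without incentive constraints, small subsidies suffice in great generality. A subsidy of $1$ per agent is enough for additive goods~\cite{Brustle}, for additive mixtures of goods and chores~\cite{LMS}, and for dichotomous valuations~\cite{Barman}. For monotone valuations with marginal values at most $1$, Dupr\'e la Tour and Suzuki~\cite{DS} obtained $O(\sqrt{n\log n})$ per agent, and a recent preprint obtains $O(\log n)$~\cite{Log}. None of these bounds depends on $m$. Our main result shows that no deterministic truthful and complete mechanism has such a bound on a domain containing the additive valuations.

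Without money, Amanatidis et al.~\cite{ABCM} characterized the truthful and complete mechanisms for two additive agents and showed that they can be very unfair. Bu, Song and Tao~\cite{BST} ruled out truthful and proportional cake cutting for two agents. Lipton et al.~\cite{Lipton} bounded the envy of a uniformly random allocation, and we use their idea in Section~\ref{sec:random}. Bu and Tao~\cite{BT} obtained envy bounds independent of $m$ under the weaker requirement of truthfulness in expectation, which we do not consider.

With money, P\'apai~\cite{Papai} studied envy-free Groves mechanisms. The Vickrey--Clarke--Groves (VCG) mechanism is envy-free when each agent can receive one item (Leonard~\cite{Leonard}), and more generally when all agents have the same capacity (Cohen et al.~\cite{Cohen}). Our deterministic upper bounds follow readily from these results; our contribution lies in the lower bounds.

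Christodoulou, Koutsoupias and Vidali~\cite{CKV} characterized the decisive truthful mechanisms for two agents with unrestricted real item values. Christodoulou and Kov\'acs~\cite{CK} studied truthful and envy-free scheduling for many agents and two tasks, combining the same two inequalities that we use (Lemma~\ref{lem:basic}). Our lower bounds cover any number of agents and items and do not rely on a characterization. Changing a report so as to preserve the reporter's bundle is a technique of Nisan and Ronen~\cite{NR}. Propagating an allocation one item at a time resembles the argument of Ashlagi, Dobzinski and Lavi~\cite{ADL} for anonymous scheduling mechanisms.

\section{Model}
Let $N=\{1,\dots,n\}$ be a set of $n\ge2$ agents and let $M$ be a set of $m\ge1$ items.

\subsubsection*{Valuation functions}
For $x\in\R^M$ and $X\subseteq M$, write $x(X)=\sum_{g\in X}x(g)$ and $\|x\|=\sum_{g\in M}|x(g)|$. The indicator vector of $X$ is $\one_X$, and $\one=\one_M$. Unless stated otherwise, each agent $i$ has an additive valuation, given by a vector $v_i\in[0,1]^M$. A \emph{profile} is a tuple $v=(v_1,\dots,v_n)$. A vector or profile is \emph{positive} if all its entries are positive.

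\subsubsection*{Allocations}
An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of disjoint subsets of $M$. It is \emph{complete} if their union is $M$. It is \emph{non-wasteful} if every item that some agent values positively is given to an agent who values it positively. Its \emph{welfare} is $\sum_iv_i(A_i)$. For $\rho\in[0,1]$, it is \emph{$\rho$-efficient} if its welfare is at least $\rho$ times the largest welfare of any allocation.

\subsubsection*{Fairness with a subsidy}
An \emph{outcome} is an allocation $A$ together with subsidies $p_1,\dots,p_n\ge0$. The utility of agent $i$ is $u_i=v_i(A_i)+p_i$. The outcome is \emph{envy-free} if $u_i\ge v_i(A_j)+p_j$ for all $i,j\in N$.

\subsubsection*{Mechanisms}
A \emph{mechanism} maps each profile $v$ to an outcome $(A(v),p(v))$, with utilities $u_i(v)$. It has one of the properties above if all its outcomes do. It is \emph{truthful} if no agent can raise her true utility by changing her report while the other reports stay fixed. Its \emph{subsidy bound} is $\sup_v\max_ip_i(v)$, and its \emph{total subsidy bound} is $\sup_v\sum_ip_i(v)$.

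A mechanism is \emph{continuous} if each $u_i(v)$ is a continuous function of $v$. It is \emph{non-bossy} if, whenever an agent changes her report and keeps her bundle and her subsidy, all agents keep their bundles. This is weaker than the condition of Satterthwaite and Sonnenschein~\cite{SS}, since the other subsidies may change. Every complete mechanism for two agents is non-bossy.

In a truthful mechanism with the other reports fixed, the subsidy of agent $i$ is determined by her bundle. She therefore receives a best option from a finite \emph{menu} of pairs $(X,\pi)$, and $u_i(v)$ is the maximum of $v_i(X)+\pi$ over this menu. As a function of $v_i$, her utility is convex and $1$-Lipschitz, and $\one_{A_i(v)}$ is a subgradient.

We will use two standard inequalities.

\begin{lemma}\label{lem:basic}
In a truthful mechanism, if agent $i$ changes her report from $v_i$ to $v_i'$ and her bundle changes from $A_i$ to $A_i'$, then
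\begin{equation}\label{eq:mon}
(v_i'-v_i)(A_i')\ge(v_i'-v_i)(A_i).
\end{equation}
In an envy-free outcome, any two agents $i,j$ satisfy
\begin{equation}\label{eq:swap}
(v_i-v_j)(A_i)\ \ge\ u_i-u_j\ \ge\ (v_i-v_j)(A_j).
\end{equation}
In particular, if $v_i(g)-v_j(g)>\sum_{h\ne g}|v_i(h)-v_j(h)|$, then $g\notin A_j$.
\end{lemma}
\begin{proof}
Adding the truthfulness constraints for $v_i$ and $v_i'$ gives \eqref{eq:mon}. The two inequalities in \eqref{eq:swap} say that $j$ does not envy $i$ and that $i$ does not envy $j$. Under the last hypothesis, $g\in A_j$ would imply $(v_i-v_j)(A_j)>(v_i-v_j)(A_i)$.
\end{proof}

\section{Complete mechanisms}\label{sec:complete}
Our main theorem is the following.

\begin{theorem}\label{thm:main}
Every truthful, envy-free and complete mechanism for additive valuations has subsidy bound at least $\max\{1,m/(6n)\}$. Conversely, there is a truthful, envy-free and complete mechanism with subsidy bound at most $\lceil m/n\rceil$, even for all monotone valuations with marginal values at most $1$.
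\end{theorem}

Since $\max\{1,m/(6n)\}\ge(1+m/n)/7$, the two bounds are always within a factor of $7$.

A natural plan for the lower bound is to find a profile of tiny values at which some agent receives a large bundle, and then to make that bundle valuable. The next example shows that the starting profile must be chosen with care.

\begin{example}\label{ex}
Let $n=m=2$. Grant each agent $1$, and sell one item to each by the VCG mechanism. This is truthful and envy-free~\cite{Leonard}, with subsidies in $[0,1]$ and utilities at least $1$. Now change the outcome when agent $2$ reports the zero vector: give both items to agent $1$ and pay $1$ to each agent. All these properties are preserved. Agent $1$ receives two items at the profile $(\varepsilon\one,0)$, yet the subsidy bound is only $1$.
\end{example}

For the upper bound, fix a partition $P=(P_1,\dots,P_n)$ of $M$, in which some parts may be empty. For an agent $i$ and a part $B$, let $D_i(B)$ be the largest welfare obtained by assigning the other $n-1$ parts to the other $n-1$ agents, one part each.

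\begin{tcolorbox}[title=Fixed Partition (FP),left=0mm]
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Assign one part of $P$ to each agent so as to maximize welfare, breaking ties by a fixed order on allocations. Call the result $A$.
\item Pay each agent $i$ the subsidy $p_i=D_i(A_i)-\min_kD_i(P_k)$.
\end{enumerate}
\end{tcolorbox}

VCG payments with a grant of $\max_k|P_k|$ would also give the upper bound, by Leonard's theorem. The payments in Step~2 have the additional property that they are small whenever the parts have similar values. This is needed in Section~\ref{sec:random}.

We analyze the FP mechanism in Section~\ref{sub:fp}, develop guarded sets in Section~\ref{sub:guard}, and prove the lower bound in Section~\ref{sub:lower}.

\subsection{Properties of the FP mechanism}\label{sub:fp}
\begin{lemma}\label{lem:fp}
For arbitrary valuations, the FP mechanism is truthful, envy-free, complete and non-bossy. Its subsidies satisfy
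\[
0\le p_i\le\max_{j,k,k'}\bigl(v_j(P_k)-v_j(P_{k'})\bigr).
\]
\end{lemma}
\begin{proof}
By the optimality of $A$, we have $D_i(A_i)=\sum_{j\ne i}v_j(A_j)$. The utility of agent $i$ is therefore the welfare minus a term that does not depend on her report. This gives truthfulness. The chosen allocation is the first one that maximizes the welfare of the other agents, among the assignments that give $A_i$ to agent $i$. This gives non-bossiness.

Consider the complete directed graph on $N$ with arc weights $w(j,k)=v_j(A_k)-v_j(A_j)$. It has no positive cycle, because $A$ is optimal. Let $\ell(j,i)$ be the largest weight of a path from $j$ to $i$, with $\ell(i,i)=0$. An assignment that omits agent $i$ and part $A_j$ is obtained from $A$ by shifting bundles along a path from $j$ to $i$ and along some cycles. Hence $D_i(A_j)=D_i(A_i)+\ell(j,i)$, and
\[
p_i=\max_j\bigl(-\ell(j,i)\bigr).
\]
Since $\ell(j,k)\ge\ell(j,i)+w(i,k)$ for every $j$, we get $p_i\ge p_k+w(i,k)$, which is envy-freeness. The bounds on $p_i$ follow from $\ell(i,i)=0$ and $\ell(j,i)\ge w(j,i)$.
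\end{proof}

Taking parts of size at most $\lceil m/n\rceil$ proves the second statement of Theorem~\ref{thm:main}.

\subsection{Structure of guarded sets}\label{sub:guard}
In this subsection we fix a truthful and envy-free mechanism that allocates all items whenever $v_1$ is positive. Both complete and non-wasteful mechanisms have the latter property.

\begin{definition}
A profile $v$ \emph{guards} a set $R\subseteq M$ if
\begin{enumerate}[label=(\roman*),nosep]
\item $v_1$ is positive, and $v_2$ is positive on $R$;
\item for every agent $l\ge3$, the vector $v_2-v_l$ is positive on $R$ and zero outside $R$; and
\item $R\subseteq A_1(v)$.
\end{enumerate}
For $z,y\in[0,1]^M$, the set $R$ is \emph{locked at} $(z,y)$ if some sequence of profiles that guard $R$ converges to $(z,z,y,\dots,y)$. We call such a sequence a \emph{witness}.
\end{definition}

When $n=2$, condition (ii) is vacuous and $y$ plays no role. For a fixed $R$, the set of pairs at which $R$ is locked is closed. The following lemma both adds an item to a locked set and raises the value of an item already in it.

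\begin{lemma}\label{lem:raise}
Let $R$ be locked at $(z,y)$, where $z\in[0,1)^M$. Suppose that agent $1$ receives item $g$ at every profile of some witness. Let $z'$ be obtained from $z$ by replacing $z(g)$ with any $a\in[z(g),1)$. Then $R\cup\{g\}$ is locked at $(z',y)$. A witness is obtained from profiles of the given one by changing only the values of agents $1$ and $2$ on $R\cup\{g\}$.
\end{lemma}
\begin{proof}
Let $R'=R\cup\{g\}$. Let $\varepsilon>0$ be small enough that $z'(h)+5\varepsilon<1$ for all $h$. Take a profile $v$ of the witness in which every valuation is at distance less than $\varepsilon$ from its limit. Choose $\gamma\in(0,\varepsilon/m)$ smaller than $v_2(h)$ and $v_2(h)-v_l(h)$ for all $h\in R$ and $l\ge3$. Define
\[
v_1'(h)=\begin{cases}a+5\varepsilon&\text{if }h=g,\\ v_1(h)+\gamma&\text{if }h\in R\setminus\{g\},\\ v_1(h)&\text{otherwise,}\end{cases}
\qquad
v_2'(h)=\begin{cases}a+\varepsilon&\text{if }h=g,\\ v_2(h)-\gamma&\text{if }h\in R\setminus\{g\},\\ v_2(h)&\text{otherwise.}\end{cases}
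\]
Both agents strictly increase their values for $g$. The profile $v'=(v_1',v_2',v_3,\dots,v_n)$ therefore satisfies (i) and (ii) for $R'$. Let $A'=A(v')$. We verify (iii) in three steps.

\smallskip\noindent\textbf{Step 1.} Let only agent $1$ change her report. The vector $v_1'-v_1$ is positive on $R'$ and zero elsewhere, and $R'\subseteq A_1(v)$. By \eqref{eq:mon}, agent $1$ still receives all of $R'$. So agent $2$ receives nothing from $R'$ at this intermediate profile.

\smallskip\noindent\textbf{Step 2.} Now let agent $2$ change her report. We have
\[
v_1'(g)-v_2'(g)=4\varepsilon>2\varepsilon+2m\gamma>\sum_{h\ne g}|v_1'(h)-v_2'(h)|,
\]
so $g\notin A_2'$ by Lemma~\ref{lem:basic}. By Step 1, inequality \eqref{eq:mon} for agent $2$ then reads $-\gamma\,|A_2'\cap R|\ge0$. Hence $A_2'\cap R'=\emptyset$.

\smallskip\noindent\textbf{Step 3.} Let $l\ge3$. The vector $v_2'-v_l$ is positive on $R'$ and zero elsewhere. By \eqref{eq:swap} and Step 2,
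\[
(v_2'-v_l)(A_l')\le(v_2'-v_l)(A_2')=0,
\]
so $A_l'\cap R'=\emptyset$. All items are allocated, and therefore $R'\subseteq A_1'$.

\smallskip
Thus $v'$ guards $R'$. Both $v_1'$ and $v_2'$ are within distance $7\varepsilon$ of $z'$, so letting $\varepsilon\to0$ gives the required witness.
\end{proof}

A large locked set forces a large subsidy.

\begin{lemma}\label{lem:cost}
Let $c\in[0,1)$, and let $R$ be a set of $r$ items that is locked at $(c\one,c\one)$. Then
\[
\sup_v\sum_{j=2}^np_j(v)\ \ge\ (n-1)r-c(m-r).
\]
In particular, the subsidy bound is at least $r-c(m-r)/(n-1)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:raise} to each item of $R$ in turn, with the same $a<1$, and then let $a\to1$. This shows that $R$ is locked at $(z,c\one)$, where $z$ equals $1$ on $R$ and $c$ elsewhere. Consider the outcomes along a witness.

Agent $2$ does not envy agent $1$, so $u_2\ge v_2(R)=r-o(1)$. Each agent $l\ge3$ agrees with agent $2$ outside $R$, and so on $A_2$. Hence $u_l\ge v_l(A_2)+p_2=u_2$. On the other hand, for every $j\ge2$ the bundle $A_j$ is disjoint from $R$, so $u_j=c|A_j|+p_j+o(1)$. Thus $p_j\ge r-c|A_j|-o(1)$. The claim follows by summing over $j\ge2$.
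\end{proof}

\subsection{The lower bound}\label{sub:lower}
\begin{proof}[Proof of the first statement of Theorem~\ref{thm:main}]
Let $q$ be the subsidy bound. Suppose that all agents value one particular item at $1$ and the others at $0$. That item is allocated, and every agent who does not receive it must be paid at least $1$. So $q\ge1$.

Let $y=\frac12\one$. The empty set is locked at $(y,y)$, since $(y,\dots,y)$ guards it. Let $R$ be an inclusion-maximal set that is locked at $(y,y)$, and put
\[
r=|R|,\qquad b=\frac{m-r}{n-1}.
\]
Fix a witness. If agent $1$ received some item $g\notin R$ at infinitely many of its profiles, then Lemma~\ref{lem:raise} with $a=1/2$ would show that $R\cup\{g\}$ is locked at $(y,y)$. This contradicts maximality. Hence $A_1=R$ at all but finitely many profiles of the witness.

At each such profile, some other agent $j$ receives at least $b$ items. Agent $1$ does not envy her, so $p_1\ge v_1(A_j)-v_1(R)\ge(b-r)/2-o(1)$. Together with Lemma~\ref{lem:cost}, this gives
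\[
q\ge\frac{b-r}{2}\qquad\text{and}\qquad q\ge r-\frac b2 .
\]
If $r\ge m/n$, then $b\le m/n$, and the second inequality gives $q\ge m/(2n)$. If $r<m/n$, then $b>m/n$. Adding twice the first inequality to the second gives $3q\ge b/2$, so $q\ge m/(6n)$.
\end{proof}

The proof uses truthfulness only through \eqref{eq:mon}, which does not mention payments. The bound therefore persists even if incentives are provided by separate and unlimited transfers, and the subsidies serve only to make the allocations envy-free.

\section{Non-wasteful mechanisms}\label{sec:nw}
Every Pareto optimal allocation of the items is non-wasteful. The next theorem shows that this consequence of Pareto optimality already requires the subsidy $m$ that Goko et al.~\cite{Goko} found for optimal welfare.

\begin{theorem}\label{thm:nw}
Every truthful, envy-free and non-wasteful mechanism for additive valuations has subsidy bound at least $m$ and total subsidy bound at least $(n-1)m$. A single mechanism attains both bounds.
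\end{theorem}
\begin{proof}
The profiles $(\varepsilon\one,0,\dots,0)$ with $\varepsilon\to0$ witness that the empty set is locked at $(0,0)$. Suppose that $R\ne M$ is locked at $(0,0)$, with a witness in which all agents other than agent $1$ have value zero outside $R$. Take any $g\notin R$. Only agent $1$ values $g$ positively, so she receives it at every profile of the witness. By Lemma~\ref{lem:raise} with $a=0$, the set $R\cup\{g\}$ is locked at $(0,0)$, with a witness of the same kind. By induction, $M$ is locked at $(0,0)$. Lemma~\ref{lem:cost} with $c=0$ gives both lower bounds.

For the upper bounds, give each item to an agent who values it most, and pay $p_i=\sum_{j\ne i}v_j(A_j)$. The utility of every agent equals the welfare $W\le m$, so this Groves mechanism is truthful. It is envy-free because $v_i(A_j)+p_j\le v_j(A_j)+p_j=W$. Each subsidy is at most $W$, and their sum is $(n-1)W$.
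\end{proof}

\section{Approximately efficient mechanisms}\label{sec:welfare}
We now determine the welfare that can be guaranteed with each subsidy bound between $\lceil m/n\rceil$ and $m$.

\begin{theorem}\label{thm:welfare}
The following hold for additive valuations.
\begin{enumerate}[label=\rm(\alph*)]
\item For every integer $q$ with $\lceil m/n\rceil\le q\le m$, there is a truthful, envy-free, complete and $(q/m)$-efficient mechanism with subsidy bound at most $q$. It is continuous and non-bossy.
\item Consider a truthful, envy-free, complete and $\rho$-efficient mechanism, and let $\bar\rho=\max\{\rho,1/n\}$. Suppose that it is continuous, or that it is non-bossy, or that $n\le3$. Then its subsidy bound is at least $\lceil\bar\rho m\rceil$, and its total subsidy bound is at least $(n-1)\lceil\bar\rho m\rceil$.
\end{enumerate}
\end{theorem}

With $\rho=0$, part (b) says that the upper bound in Theorem~\ref{thm:main} is exactly optimal in each of the three cases.

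For part (a), let $W_{-i}$ be the largest welfare that the agents other than $i$ can obtain from bundles of at most $q$ items each.

\begin{tcolorbox}[title=VCG with capacity $q$,left=0mm]
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Among complete allocations with at most $q$ items per agent, choose an allocation $A$ of largest welfare, breaking ties by a fixed order.
\item Pay each agent $i$ the subsidy $q-\bigl(W_{-i}-\sum_{j\ne i}v_j(A_j)\bigr)$.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}(a)]
Since $nq\ge m$, every allocation within the capacities extends to a complete one. So this is the VCG mechanism with Clarke payments for common capacity $q$, with a grant of $q$ to each agent. Cohen et al.~\cite[Corollary~3.10]{Cohen} proved that Clarke payments are envy-free when valuations are additive up to a common capacity. The Clarke payment of agent $i$ lies between $0$ and $v_i(A_i)\le q$, so her subsidy lies in $[0,q]$. Her utility is $q-W_{-i}$ plus the welfare of $A$, which is continuous in $v$. Truthfulness and non-bossiness follow as in Lemma~\ref{lem:fp}.

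Finally, take an unconstrained optimal allocation, and let every agent with more than $q$ items keep only her best $q$. Each agent retains at least a $q/m$ fraction of her value. Hence the mechanism is $(q/m)$-efficient.
\end{proof}

We prove part (b) for continuous and for non-bossy mechanisms below. The second case includes $n=2$. The case $n=3$ is proved in the Appendix.

\subsection{Continuous mechanisms}
Continuity excludes the behavior in Example~\ref{ex}, and lets us start from values near zero.

\begin{lemma}\label{lem:cont}
If the mechanism in Theorem~\ref{thm:welfare}(b) is continuous, then some set of at least $\bar\rho m$ items is locked at $(0,0)$.
\end{lemma}
\begin{proof}
Let $x\in(0,1)^M$ be a point at which the convex function $u_1(\cdot,0,\dots,0)$ is differentiable. Let $A=A(x,0,\dots,0)$ and $S=A_1$. By \eqref{eq:swap}, we have $x(S)\ge x(A_j)$ for all $j$, so $x(S)\ge x(M)/n$. Efficiency gives $x(S)\ge\rho\,x(M)$. Thus $x(S)\ge\bar\rho\,x(M)$.

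Suppose that agent $1$ receives a bundle $T$ at $(x,\eta\one_S,0,\dots,0)$ for arbitrarily small $\eta>0$. By continuity, the subgradient inequality for $\one_T$ passes to the limit $\eta=0$. Differentiability then gives $T=S$. So this profile guards $S$ for all sufficiently small $\eta>0$.

Points of differentiability are dense. Choose a sequence of them with $x\to0$ and $x/x(M)\to\one/m$, and pass to a subsequence on which $S$ is constant. Then $S$ is locked at $(0,0)$, and $|S|\ge\bar\rho m$.
\end{proof}

Lemma~\ref{lem:cost} with $c=0$ now proves Theorem~\ref{thm:welfare}(b) for continuous mechanisms.

\subsection{Non-bossy mechanisms}
For non-bossy mechanisms we can say more: one partition, independent of the valuations, is used near every profile of identical valuations. Say that an allocation $P$ is \emph{attained at} $z\in[0,1]^M$ if $A(v)=P$ along a sequence of positive profiles converging to $(z,\dots,z)$. There are finitely many allocations, so at least one is attained at $0$. By \eqref{eq:swap}, all agents have the same utility at $(z,\dots,z)$. We denote it by $u(z)$.

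\begin{lemma}\label{lem:fixed}
Let a mechanism be truthful, envy-free, complete and non-bossy, and let $P$ be attained at $0$. Then $P$ is attained at every $z\in[0,1]^M$. Along any sequence attaining $P$ at $z$, the subsidy of agent $j$ tends to $u(z)-z(P_j)$. In particular,
\begin{equation}\label{eq:diag}
u(z)\ge\max_jz(P_j)\qquad\text{and}\qquad\sum_ip_i(z,\dots,z)\ge n\max_jz(P_j)-z(M).
\end{equation}
\end{lemma}
\begin{proof}
The set of points at which $P$ is attained is closed. For the first claim, it therefore suffices to show that if $P$ is attained at $z\in[0,1)^M$, then it is still attained after one coordinate $z(g)$ is raised to some $a<1$.

Let $g\in P_i$. For small $\varepsilon>0$, take a positive profile $v$ with $A(v)=P$ and $\|v_j-z\|<\varepsilon$ for all $j$. Choose $\gamma\in(0,\varepsilon/m)$ smaller than every entry of $v$. The agents change their reports one at a time, starting with $i$. For each item $h\ne g$, agent $j$ adds $\gamma$ to her value if $h\in P_j$, and subtracts $\gamma$ otherwise. For item $g$, agent $i$ reports $a+5\varepsilon$ and every other agent reports $a+\varepsilon$.

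The change made by agent $i$ is positive on $P_i$ and negative elsewhere, so by \eqref{eq:mon} she keeps exactly $P_i$. When another agent $j$ changes her report, she does not receive $g$, by comparison with agent $i$ as in Step~2 of Lemma~\ref{lem:raise}. Among bundles without $g$, her change is uniquely maximized by $P_j$, so by \eqref{eq:mon} she keeps exactly $P_j$. Each agent who changes her report thus keeps her bundle, and hence her subsidy. By non-bossiness the allocation remains $P$ throughout. Letting $\varepsilon\to0$ proves the first claim.

Now let $z\in[0,1]^M$, and let $v$ be any profile with $\|v_j-z\|<\varepsilon$ for all $j$. Replace the reports by $z$ one at a time. Each replacement changes the utility of the agent concerned by at most $\varepsilon$. By \eqref{eq:swap}, all utilities are within $2\varepsilon$ of one another at every stage. Hence $|u_j(v)-u(z)|\le5n\varepsilon$. Along a sequence attaining $P$, we conclude that $p_j=u_j-v_j(P_j)$ tends to $u(z)-z(P_j)$. This limit is nonnegative, and the total subsidy at $(z,\dots,z)$ equals $nu(z)-z(M)$. This proves \eqref{eq:diag}.
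\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}(b) for non-bossy mechanisms]
Let $P$ be an allocation that is chosen at $(\varepsilon\one,\varepsilon^2\one,\dots,\varepsilon^2\one)$ for arbitrarily small $\varepsilon>0$. Then $P$ is attained at $0$. By \eqref{eq:swap}, we have $|P_1|\ge|P_j|$ for all $j$. By efficiency, $\varepsilon|P_1|+\varepsilon^2m\ge\rho\varepsilon m$. Hence $|P_1|\ge\lceil\bar\rho m\rceil$.

Apply Lemma~\ref{lem:fixed} with $z=\one_{P_1}$. The subsidy of agent $2$ tends to $u(z)\ge|P_1|$, and the total subsidy at $(z,\dots,z)$ is at least $(n-1)|P_1|$.
\end{proof}

\section{Randomized mechanisms}\label{sec:random}
By a \emph{lottery} we mean a probability distribution, independent of the reports, over truthful, envy-free and complete mechanisms. Such a lottery remains truthful and envy-free after the random choice is revealed. Theorem~\ref{thm:main} applies to every mechanism in it, so a lottery cannot avoid the lower bound on the largest possible payment. It can, however, have much smaller expected payments.

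\begin{theorem}\label{thm:random}
Let valuations be additive, let $m\ge n\ln n$, and put $t=\sqrt{(m/n)\ln n}$.
\begin{enumerate}[label=\rm(\alph*)]
\item There is a lottery over non-bossy mechanisms with $\E[\max_ip_i(v)]=O(t)$ at every profile $v$.
\item Every lottery over non-bossy mechanisms, and so every lottery when $n=2$, has a profile $v$ with $\E[\frac1n\sum_ip_i(v)]=\Omega(t)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

We use Sudakov minoration for Bernoulli processes (see Talagrand~\cite{Talagrand}). It states that there is an absolute constant $c_0>0$ with the following property. If $\nu\ge2$ vectors $a_1,\dots,a_\nu\in[-1,1]^M$ have pairwise Euclidean distances at least $d$, and $\xi$ is uniform on $\{-1,1\}^M$, then
\begin{equation}\label{eq:sudakov}
\E\max_j\,\xi\cdot a_j\ge c_0\min\{d\sqrt{\ln\nu},\,d^2\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
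(a) Put each item independently into a uniformly random one of $n$ parts, and run the FP mechanism. Each $v_j(P_k)$ is a sum of independent variables in $[0,1]$, with mean $v_j(M)/n$ and variance at most $m/n$. Bernstein's inequality and a union bound over the $n^2$ pairs $(j,k)$ give
\[
\E\max_{j,k}\bigl|v_j(P_k)-v_j(M)/n\bigr|=O(t+\ln n)=O(t).
\]
The claim follows from Lemma~\ref{lem:fp}.

(b) Let $\mu=m/n$, so that $t\le\mu$. Let $\kappa=\min\{1/4,c_0/8\}$, and let $z=(\one+\xi)/2$ be uniform on $\{0,1\}^M$. We claim that every partition $P$ of $M$ into $n$ parts satisfies
\begin{equation}\label{eq:max}
\E_z\max_jz(P_j)\ge\mu/2+\kappa t/2.
\end{equation}
This is immediate if some part has at least $\mu+\kappa t$ items. Otherwise, since the average size is $\mu$, fewer than $n/3$ parts have size below $\mu-2\kappa t$. So there are $\nu\ge\max\{2,\sqrt n\}$ parts of size at least $\mu-2\kappa t\ge\mu/2$. Their indicator vectors have pairwise Euclidean distances at least $\sqrt\mu$. By \eqref{eq:sudakov},
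\[
\E_z\max_jz(P_j)\ge\frac{\mu-2\kappa t}{2}+\frac{c_0t}{4}\ge\frac\mu2+\kappa t,
\]
which proves \eqref{eq:max}.

By \eqref{eq:diag} and \eqref{eq:max}, every mechanism in the lottery satisfies $\E_z[\frac1n\sum_ip_i(z,\dots,z)]\ge\kappa t/2$. Averaging over the lottery shows that some fixed $z$ gives the required profile.
\end{proof}

\section{Conclusion}
For additive valuations, a deterministic truthful mechanism that allocates all items without envy needs a subsidy bound of order $\lceil m/n\rceil$, whereas $1$ suffices when valuations are public. Non-wastefulness raises the requirement to $m$. Between these values, each additional unit of subsidy buys exactly a $1/m$ fraction of the optimal welfare, provided that $n\le3$ or the mechanism is continuous or non-bossy.

Two questions remain. The first is whether Theorem~\ref{thm:welfare}(b) holds for all mechanisms when $n\ge4$, and whether Theorem~\ref{thm:random}(b) holds without non-bossiness when $n\ge3$. The second concerns free disposal. A guard works because an item that no other agent receives must go to agent $1$. We do not know whether a mechanism that discards valuable items can guarantee much more than a $q/m$ fraction of the optimal welfare with subsidy bound $q$.

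\appendix
\section{The exact bound for three agents}
By Lemma~\ref{lem:cost} with $c=0$, the following lemma completes the proof of Theorem~\ref{thm:welfare}(b).

\begin{lemma}
Let $n=3$. For every truthful, envy-free, complete and $\rho$-efficient mechanism, some set of at least $\bar\rho m$ items is locked at $(0,0)$, where $\bar\rho=\max\{\rho,1/3\}$.
\end{lemma}
\begin{proof}
The hyperplanes $\delta^\perp$, for nonzero $\delta\in\{-1,0,1\}^M$, cut $\R^M$ into finitely many open cones, which we call \emph{chambers}. If $d$ lies in a chamber, then $d(X)$ has a unique maximizer in any nonempty family of bundles $X$, and this maximizer depends only on the chamber. Two chambers are \emph{adjacent} if exactly one hyperplane $\delta^\perp$ separates them. In that case the indicator vectors of their maximizers differ by $0$ or $\pm\delta$. Any two chambers are joined by a sequence of adjacent ones.

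\smallskip\noindent\textbf{Step 1: choosing the reports of agents 2 and 3.}
For $i\in\{2,3\}$, let $K_i(x,y)$ be the family of bundles in the best options of agent $i$'s menu at the profile $(x,y,y)$. Her menu is finite. So if she alone moves to a report $y'$ sufficiently close to $y$, she receives a member of $K_i(x,y)$ that maximizes $y'-y$.

Let $x^1,x^2,\dots$ be dense in $(0,1)^M$, and fix an integer $k\ge1$. Color each $y\in(0,1/k)^M$ by the families $K_i(x^s,y)$ for $i\in\{2,3\}$ and $s\le k$, together with an integer $L$ such that distance $1/L$ is sufficiently close in all these cases. There are countably many colors. By the Baire category theorem, some color class is dense in an open ball, which we may take to have diameter less than its $1/L$. Let $Y_k$ be the part of that class inside the ball.

For each chamber $C$, choose $y_2^{k,C},y_3^{k,C}\in Y_k$ with $y_2^{k,C}-y_3^{k,C}\in C$. Let $s\le k$, and write $K_2,K_3$ for the families at $x^s$ shared by all points of $Y_k$. At the profile $(x^s,y_2^{k,C},y_3^{k,C})$, agent $2$ receives the maximizer for $C$ in $K_2$, and agent $3$ receives the maximizer for $-C$ in $K_3$. Agent $1$ receives the remaining items. Hence, for chambers adjacent across $\delta^\perp$, the indicator vectors of agent $1$'s bundles differ by a multiple of $\delta$.

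\smallskip\noindent\textbf{Step 2: passing to the limit.}
Define
\[
U_k^C(x)=u_1(x,y_2^{k,C},y_3^{k,C})-u_1(0,y_2^{k,C},y_3^{k,C}).
\]
This is a maximum of functions $x(X)+\pi_X$ with $\pi_X\in[-m,0]$. Pass to a subsequence of $k$ along which, for every $C$, the bundles $X$ in this maximum are fixed and the numbers $\pi_X$ converge. Then $U_k^C$ converges to a convex piecewise linear function $U^C$.

Suppose that $U^C$ is differentiable at $x\in(0,1)^M$, with gradient $\one_S$. Then agent $1$ receives $S$ at $(x,y_2^{k,C},y_3^{k,C})$ for all large $k$. The last two reports tend to $0$, so \eqref{eq:swap} and efficiency give
\begin{equation}\label{eq:share}
x(S)\ge\bar\rho\,x(M).
\end{equation}

\smallskip\noindent\textbf{Step 3: all the limits coincide.}
Let $C$ and $C'$ be adjacent across $\delta^\perp$. By Step 1 and the density of the points $x^s$, the gradient of $U^C-U^{C'}$ is a multiple of $\delta$ almost everywhere. So $U^C(x)-U^{C'}(x)=\varphi(\delta\cdot x)$ on $(0,1)^M$, for a piecewise linear function $\varphi$.

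Suppose that $\varphi$ has a constant nonzero slope on some open interval $J$. After shrinking $J$ and reversing the sign of $\delta$ if necessary, we may assume that $J\subseteq(0,|D|)$, where $D=\{g:\delta(g)=1\}$. Choose $\lambda\in(0,1)$ with $\lambda|D|\in J$, and take $x\in(0,1)^M$ arbitrarily close to $\lambda\one_D$ at which both functions are differentiable. Their gradients are indicator vectors whose difference is a nonzero multiple of $\delta$. So one of them vanishes on $D$. For that gradient, the left side of \eqref{eq:share} is arbitrarily small, while the right side is close to $\bar\rho\lambda|D|>0$. This is a contradiction.

Thus $\varphi$ is constant. All the functions $U^C$ vanish at $0$, so they all equal a single function $U$.

\smallskip\noindent\textbf{Step 4: finding a guard.}
Let $x=x^s$ be a point at which $U$ is differentiable, with gradient $\one_S$. For large $k$, agent $1$ receives $S$ at $(x,y_2^{k,C},y_3^{k,C})$ for every chamber $C$. Each $X\in K_2$ is the maximizer for some chamber, namely any chamber whose vectors are positive exactly on $X$. Hence every member of $K_2$ is disjoint from $S$.

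Take $y\in Y_k$ and a small $\eta>0$. At the profile $(x,y+\eta\one_S,y)$, agent $2$ receives a member of $K_2$, and so nothing from $S$. By \eqref{eq:swap}, agent $3$ receives nothing from $S$ either. This profile therefore guards $S$, and its last two reports can be made arbitrarily small.

Finally, choose such points $x$ with $x\to0$ and $x/x(M)\to\one/m$, and pass to a subsequence on which $S$ is constant. Then $S$ is locked at $(0,0)$, and \eqref{eq:share} gives $|S|\ge\bar\rho m$.
\end{proof}

\end{document}
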